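# Single Source Multiroute Flows and Cuts: An O(h log h)-Approximation and Approximate Duality for All h

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an undirected graph with positive edge capacities, a source $s$ and $k$ sinks. An $h$-route cut is a set of edges whose removal leaves every sink with at most $h-1$ edge-disjoint paths to $s$. Kolman and Scheideler approximated the minimum $h$-route cut within a factor of $O(h^5 2^{2h}(h+\log k)^2)$. We give a deterministic $O(h\log(2\min\{h,k\}))$-approximation algorithm that runs in polynomial time even when $h$ is part of the input. For $h\ge2$ the ratio is thus $O(h\log h)$, for any number of sinks. We also prove that, with a single source, the minimum $h$-route cut is at most $O(\log(2k))$ times the maximum multicommodity $h$-route flow, with a constant that does not depend on $h$. For $h\ge3$ this is best possible up to an absolute constant, and the worst-case integrality gap of the standard relaxation is $\Theta(h\log(2k))$.

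## 1 Introduction

For one commodity, maximum flow and minimum cut have the same value. For $k$ commodities in an undirected network they differ by a factor of $O(\log k)$ [9], and when all commodities share a source, equality holds again.

*Multiroute* flows, introduced by Kishimoto [15], model traffic that has to survive edge failures. An *elementary $h$-route flow* sends one unit along each of $h$ edge-disjoint paths from the source to one sink, so its value is $h$. A *multicommodity $h$-route flow* is a non-negative combination of elementary flows that respects the capacities. An *$h$-route cut* is an edge set that meets every elementary flow. We write $F$ for the maximum value of such a flow and $C$ for the minimum capacity of such a cut. Here a common source no longer reduces the problem to one commodity, because each sink needs its own $h$ disjoint paths.

For a single source and uniform capacities, Bruhn et al. [4] gave a $2(h-1)$-approximation of $C$. For arbitrary capacities and $h=2$, logarithmic ratios are due to Chekuri and Khanna [6] and Barman and Chawla [3]. Kolman and Scheideler treated $h=3$ with many sources [17], and then every $h$ with a single source [18]. Their ratio $O(h^5 2^{2h}(h+\log k)^2)$ also bounds $C/F$. We know of no published improvement of either bound for general $h$, $k$ and capacities.

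Other work on arbitrary capacities and large $h$ relaxes the connectivity threshold. For a single source, Barman and Chawla [3] lose a factor of 6 in the threshold and $O(\sqrt k\log k)$ in the cost. For many sources, Chuzhoy et al. [7] lose $O(\log k)$ and $O(\log^3k)$ in polynomial time, or 2 and $O(\log^{2.5}k\log\log k)$ in time $|V|^{O(h)}$.

Already for one sink, the best ratio we know of is linear in $h$ (see [7]). Guruganesh, Sanità and Swamy [13] reduced densest subgraph problems to this case, which is evidence that a polynomial dependence on $h$ cannot be avoided.

**1.1 New results.** All results concern undirected graphs with a single source and arbitrary positive capacities. The main one is a deterministic polynomial time algorithm with approximation ratio
$$O\big(h\log(2\min\{h,k\})\big),$$
where $h$ is part of the input (Theorem 2.1). The exponential dependence on $h$ in [18] becomes almost linear, and the ratio stays bounded as $k$ grows. More generally, for each $j\le h$ we can find an $h$-route cut that costs $O(\frac{h}{h-j+1}\log(2\min\{h,k\}))$ times the minimum $j$-route cut.

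The second result removes $h$ from the upper bound in the duality theorem of [18]. We prove
$$F/h\le C\le O(\log(2k))\,F$$
with an absolute constant (Theorem 3.1). For every $h\ge3$ and every $k\ge2$ that is a power of two, there is an instance with $C\ge\frac1{40}F\log k$ (Theorem 3.2). The two theorems also determine the integrality gap of the relaxation used in [3, 17, 18] for $h\ge3$.

**1.2 Comparison with previous related results.** The algorithm of [18] grows balls around the sinks in a fractional solution and limits how often an edge is charged. By Theorem 3.2, no comparison with that relaxation can give a ratio independent of $k$. We use a covering program over vertex sets instead, and the main task is to separate its dual approximately. Guessing the $h-1$ edges that stay on the boundary of a set would take time $|V|^{O(h)}$. We avoid the guess by building a short list of weight vectors, one of which lies almost entirely inside the unknown set. One minimum cut computation per vector then finds a violated constraint.

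Several ingredients have earlier sources.

- Truncated capacities go back to Kishimoto [15], and the cost of a vertex set that we use appears in [3, 7].
- Bansal et al. [2] turn a fractional cover into a partition and repair a bad part by restoring the set it came from. Our rounding combines this idea with random thresholds in the style of Kleinberg and Tardos [16].
- Anand et al. [1] obtain ratios that depend on the size of a sparse cut by passing to a small sample of vertices. Section 2.2 serves the same purpose by means of a flow.
- Locating a cut through a structure that crosses it rarely is Karger's idea [14]. Obtaining such structures from low-cost ones by duality follows Carr and Vempala [5] and Räcke [20].
- Our structures are rent-or-buy solutions, which Goyal, Olver and Shepherd [11] compared with single-sink cut conditions. We build them by filtering [21] and moat growing [10].

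The duality proof uses ball growing [9]. It also uses a version, for potentials, of the fact that minimal isolating cuts are disjoint [8, 19].

**1.3 Preliminaries.** Let $G=(V,E)$ have positive rational capacities $c$. Parallel edges are allowed. Let $T\subseteq V\setminus\{s\}$ be the set of sinks. We discard every sink that has fewer than $h$ edge-disjoint paths to $s$, and we assume that some sink remains and that $G$ is connected. In particular $h\le|E|$. Logarithms are binary, $a_+=\max\{a,0\}$, and a function applied to a set denotes the sum over that set.

The standard relaxation has non-negative variables $x(e)$ and $x_t(e)$:
$$\begin{aligned}\min\ &\sum_{e}c(e)x(e)\\ &\sum_{e\in P}\big(x(e)+x_t(e)\big)\ge1&&\text{for all }t\in T\text{ and all }s\text{–}t\text{ paths }P,\\ &\sum_e x_t(e)\le h-1&&\text{for all }t\in T.\end{aligned}\tag{1.1}$$

A *region* is a subset $S$ of $V\setminus\{s\}$, and $\delta(S)$ is the set of edges with exactly one end in $S$. Let $g_j(S)$ be the capacity of $\delta(S)$ without its $j-1$ largest edges, or zero if there are no further edges. Put $g=g_h$. A region that contains a sink has $g(S)>0$. Regions that cover $T$ yield an $h$-route cut whose capacity is at most the sum of their $g$-values. This leads to the covering program
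$$\min\Big\{\sum_Sg(S)z_S\ :\ \sum_{S\ni t}z_S\ge1\ \text{ for all }t\in T,\ \ z\ge0\Big\}.\tag{1.2}$$
Its dual maximizes $y(T)$ over weights $y\ge0$ supported on $T$, subject to $y(S)\le g(S)$ for all regions.

For $\mu>0$ let $c^\mu(e)=\min\{c(e),\mu\}$.

**LEMMA 1.1. (TRUNCATION)** *Every region satisfies $c^\mu(\delta(S))\le g_j(S)+(j-1)\mu$. If $c^\mu(\delta(S))<h\mu$, then $g(S)\le c^\mu(\delta(S))$.*

*Proof.* Each of the $j-1$ largest edges contributes at most $\mu$, which gives the first claim. Under the assumption of the second, at most $h-1$ edges of $\delta(S)$ have capacity at least $\mu$, and $c=c^\mu$ on the others. □

Let $C_j$ be the capacity of a minimum $j$-route cut, so $C=C_h$.

**LEMMA 1.2.** *There are at most $k$ pairwise disjoint regions that cover $T$ and whose $g_j$-values sum to at most $2C_j$.*

*Proof.* Delete a minimum $j$-route cut, and let $\deg(S)$ be the number of remaining edges in $\delta(S)$. By Menger's theorem, $T$ has a cover by at most $k$ regions with $\deg(S)\le j-1$. Take such a cover of least total cardinality. Any two regions satisfy
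$$\deg(S\setminus S')+\deg(S'\setminus S)\le\deg(S)+\deg(S').$$
If two members of the cover intersected, one of them could therefore be made smaller. So the members are disjoint, and each deleted edge lies on at most two of their boundaries. □

We use the following standard consequence of the ellipsoid method [12], cf. [5].

**LEMMA 1.3.** *Let $b$ be a rational vector. Suppose that a polynomial time procedure, given a non-zero rational $w\ge0$, returns a rational vector $a$ with $w\cdot a\le w\cdot b$. Suppose also that the encoding length of $a$ has a polynomial bound that does not depend on $w$. Then in polynomial time we can find a convex combination of returned vectors that is at most $b$ in every coordinate.*

*Proof.* Consider the system $w\ge0$, $w\cdot(a-b)\ge1$, where $a$ ranges over all possible outputs. The procedure supplies a violated inequality at every $w\ge0$; at $w=0$ any output will do. The ellipsoid method thus produces an infeasible subsystem of polynomial size. By Farkas' lemma, the vectors in this subsystem have the required combination, and linear programming finds it. □

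## 2 Approximation Algorithm

We first round solutions of (1.2) with a constant loss. The rest of the section computes a good solution of (1.2).

**2.1 Rounding a fractional cover.**

**LEMMA 2.1. (ROUNDING)** *From an explicitly given feasible solution $z$ of (1.2) we can compute, deterministically and in polynomial time, an $h$-route cut of capacity at most $16\sum_Sg(S)z_S$.*

*Proof.* Let $S_1,\dots,S_m$ be the regions in the support of $z$ that contain a sink, ordered by non-increasing $g$. Write $z_i$ for their weights and put $\mu_i=g(S_i)/h$. Define
$$r_i(v)=\Big(1-\sum_{l\le i:\ v\in S_l}z_l\Big)_+,\qquad \xi_i(v)=1-\Big(\frac{r_i(v)}{r_{i-1}(v)}\Big)^2,$$
with $\xi_i(v)=0$ if $r_{i-1}(v)=0$. In step $i$, draw an independent uniform $\theta_i\in[0,1)$, and assign to $P_i$ all unassigned vertices with $\theta_i<\xi_i(v)$. Then $P_i\subseteq S_i$. A vertex $v$ is unassigned after step $i$ with probability $r_i(v)^2$, and every sink is assigned.

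Select the region $P_i$ if $c^{\mu_i}(\delta(P_i))<h\mu_i$, and select $S_i$ otherwise. The selected regions cover $T$. By Lemma 1.1 and the choice of $\mu_i$, their $g$-values sum to at most
$$Z=\sum_ic^{\mu_i}(\delta(P_i)).$$

Fix an edge $e=uv$. Let $\tau$ be the first index with $e\in\delta(P_\tau)$, if there is one. The edge contributes at most $2c^{\mu_\tau}(e)$ to $Z$. Put $X_i=\sum_{l\le i:\,e\in\delta(S_l)}z_l$. We claim that $\Pr[\tau\le i]\le4X_i$.

Consider step $i$, and name the ends so that $a=r_{i-1}(u)\le b=r_{i-1}(v)$. Then $b-a\le X_{i-1}$. The event $\tau=i$ requires both ends to be unassigned before the step, so we may assume $a>0$. Let $\Delta_u$ and $\Delta_v$ be the decreases of $r(u)$ and $r(v)$ in the step. Then
$$\Pr[\tau=i]\le a^2|\xi_i(u)-\xi_i(v)|\le2a^2\,|\Delta_u/a-\Delta_v/b|.$$

- If neither end is in $S_i$, this is zero.
- If exactly one end is in $S_i$, it is at most $2z_i$.
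- If both ends are in $S_i$, then $\Delta_u\le\Delta_v$ and $\Delta_u/a\ge\Delta_v/b$. The bound is then at most $2a^2\Delta_u(1/a-1/b)\le2\min\{\Delta_u,\Delta_v\}X_{i-1}$.

The minima in the last case sum to at most 1 over all steps, and the claim follows.

Since $c^{\mu_i}(e)$ is non-increasing in $i$, summation by parts bounds the expected contribution of $e$ by $8\sum_{i:\,e\in\delta(S_i)}z_ic^{\mu_i}(e)$. Lemma 1.1 gives $c^{\mu_i}(\delta(S_i))\le2g(S_i)$. Hence $\mathbb E Z\le16\sum_iz_ig(S_i)$.

Each step has at most $|V|+1$ outcomes, and the contribution of an edge depends only on the steps in which its two ends are assigned. Conditional expectations of $Z$ can therefore be computed in polynomial time, and we fix the outcomes one by one. □

**2.2 Concentrating the weights.** Fix $j\in\{1,\dots,h\}$ and set
$$N=\min\{h,k\},\quad p=\lceil\log(2N)\rceil,\quad \eta=\Big\lceil\frac h{h-j+1}\Big\rceil,\quad\beta=256p,\quad\alpha=12\beta\eta.$$
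In Sections 2.2–2.4 we are given rational weights $y\ge0$ on $T$ and a rational $\gamma>0$, and we put $\varepsilon=\gamma/h$. A region $S$ is *violated* if $g(S)<y(S)$. We will find a violated region whenever some region $S^*$ satisfies
$$g_j(S^*)\le\gamma\quad\text{and}\quad y(S^*)\ge\alpha\gamma.\tag{2.3}$$
The search stops as soon as any step meets a violated region.

The first step moves the weights so that a light set contains few weighted vertices. This is where the dependence on $k$ disappears.

**LEMMA 2.2.** *In polynomial time we can find a violated region, or weights $\tilde y\ge0$ on $V\setminus\{s\}$ of total at most $y(T)$ such that*

*(a) $|y(S)-\tilde y(S)|\le c^\varepsilon(\delta(S))$ for every region $S$, and*

*(b) every set of $\tilde y$-weight less than $\gamma$ contains at most $N$ vertices of positive weight.*

*Proof.* If $k\le h$, take $\tilde y=y$. Otherwise look for an ordinary flow that sends $y(t)$ from each sink $t$ to $s$ within the capacities $c$. If there is none, a minimum cut gives a region with $g(S)\le c(\delta(S))<y(S)$.

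If there is one, take an acyclic such flow $f$ and process the vertices $v\ne s$ in topological order. The vertex $v$ holds $y(v)$ plus what it has received. If this amount is at least $\varepsilon$, it becomes $\tilde y(v)$. Otherwise $\tilde y(v)=0$, and $v$ passes the amount along its outgoing edges, at most $f(e)$ on edge $e$. This is possible by flow conservation. Each edge carries at most $c^\varepsilon(e)$, which gives (a). Each positive weight is at least $\gamma/h$, which gives (b). □

The vertices with $\tilde y>0$ are called *sites*. A region $P$ is a *bottleneck* if
$$2c^\varepsilon(\delta(P))<\min\{\gamma,\tilde y(P)\}.$$
A bottleneck is violated, since Lemmas 1.1 and 2.2 give
$$g(P)\le c^\varepsilon(\delta(P))<\tilde y(P)-c^\varepsilon(\delta(P))\le y(P).$$

**2.3 Tours.** A *tour* consists of a closed walk from $s$ with at most $2|V|^2$ edges and, for every site $q$, a path from $q$ to a vertex of the walk, called the *hub* of $q$. The *load* of an edge is $\gamma$ times the number of its traversals by the walk, plus the weight of the sites whose paths use it.

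**LEMMA 2.3. (CHEAP TOUR)** *Given rational lengths $\ell\ge0$ on $E$, we can find in polynomial time a bottleneck or a tour with*
$$\sum_e\ell(e)\,\mathrm{load}(e)\le128\,p\,W,\qquad\text{where } W=\sum_e\ell(e)c^\varepsilon(e).$$

*Proof.* Let $d$ be the shortest path distance for $\ell$, and let $B(v,r)$ denote a closed ball. Let $\rho(v)$ be the least $r\ge0$ such that $B(v,r)$ contains $s$ or has weight at least $\gamma$. Then $|\rho(u)-\rho(v)|\le d(u,v)$. The open ball $B^\circ(v)=\{u:d(u,v)<\rho(v)\}$ is a region of weight less than $\gamma$, so it contains at most $N$ sites.

*The radii are small on average.* We first find a bottleneck or establish
$$\sum_q\tilde y(q)\rho(q)\le24pW.\tag{2.4}$$
For each vertex $v$ define a vector $a(v)$, indexed by the sites, by $a_q(v)=(\rho(v)-2d(q,v))_+$. If $a_q(v)>0$, then
$$2d(q,v)<\rho(v)\le\rho(q)+d(q,v),$$
so $q\in B^\circ(v)$ and $v\in B^\circ(q)$. For an edge $uv$, the vector $a(u)-a(v)$ therefore has at most $2N$ non-zero entries, each of absolute value at most $3\ell(uv)$. As $(2N)^{1/p}\le2$, we get $\|a(u)-a(v)\|_p\le6\ell(uv)$.

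On non-negative vectors consider the Mazur map $\phi(a)_q=a_q^p/\|a\|_p^{p-1}$, with $\phi(0)=0$. It satisfies $\|\phi(a)\|_1=\|a\|_p$. Differentiate it at $a\neq0$ in a direction $\zeta$. By Hölder's inequality, the numerators contribute at most $p\|\zeta\|_p$ to the $1$-norm of the derivative. The denominator contributes at most $(p-1)\|\zeta\|_p$. Thus $b(v)=\phi(a(v))$ satisfies
$$\|b(u)-b(v)\|_1\le12p\,\ell(uv)\ \text{ for every edge } uv,\qquad\|b(q)\|_1\ge\rho(q)\ \text{ for every site } q.$$

Test all sets $P=\{v:b_q(v)>r\}$, where $q$ is a site and $r\ge0$. There are at most $|V|^2$ of them, and they can be listed exactly because the numbers $b_q(v)^p$ are rational. Each lies in some $B^\circ(q)$. If none is a bottleneck, they all satisfy $\tilde y(P)\le2c^\varepsilon(\delta(P))$. Integrating over $r$ and summing over $q$ gives
$$\sum_v\tilde y(v)\|b(v)\|_1\le2\sum_{uv\in E}c^\varepsilon(uv)\|b(u)-b(v)\|_1\le24pW,$$
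and (2.4) follows.

*The hubs.* Start with the single hub $s$, for which $\rho(s)=0$. Scan the sites by non-decreasing $\rho$. If a site $q$ is within distance $4\rho(q)$ of an existing hub, join it to that hub by a shortest path. Otherwise make $q$ its own hub. By (2.4), the paths contribute at most $96pW$.

Distinct hubs $o,o'$ satisfy $d(o,o')>4\max\{\rho(o),\rho(o')\}$. In particular, for a hub $o\ne s$ the ball $B(o,\rho(o))$ avoids $s$, so its weight is at least $\gamma$.

*The walk.* Give each pair of hubs the length
$$\omega(o,o')=\tfrac12\big(d(o,o')-\rho(o)-\rho(o')\big)\ge\tfrac14d(o,o').$$
For $\tau\ge0$, consider the components of the graph on the hubs formed by the pairs with $\omega\le\tau$. For each component take the union of the balls $B(o,\rho(o)+\tau)$ over its hubs. These unions are pairwise disjoint. Let $n(\tau)$ be the number of components that do not contain $s$. Their unions are regions of weight at least $\gamma$. Only polynomially many such regions arise as $\tau$ varies, and we test them all. If none is a bottleneck, each has $c^\varepsilon$-boundary at least $\gamma/2$.

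Let $\sigma(u)=\min_o(d(o,u)-\rho(o))$, where $o$ ranges over the hubs. If $u$ is in one of the unions, then the minimizing hub belongs to the corresponding component. An edge $uv$ can therefore leave that union only when $\sigma(u)\le\tau<\sigma(u)+\ell(uv)$. Counting both ends of every edge, we obtain
$$\frac\gamma2\int_0^\infty n(\tau)\,d\tau\le2W.$$
By Kruskal's algorithm, the integral is the $\omega$-length of a minimum spanning tree on the hubs. The $d$-length of this tree is thus at most $16W/\gamma$. Walking around it along shortest paths contributes at most $32W$. The total is at most $96pW+32W\le128pW$. □

**2.4 Finding a violated region.**

**LEMMA 2.4. (SEPARATION)** *There is a deterministic procedure, with running time polynomial in the size of its input and in $y(T)/\gamma$, that finds a violated region whenever some region $S^*$ satisfies (2.3).*

*Proof.* Compute $\tilde y$. Apply Lemma 1.3 to the load vectors from Lemma 2.3, with $b=128p\,c^\varepsilon$. Unless a violated region appears, we obtain a polynomial list of tours such that a convex combination of their loads is at most $128p\,c^\varepsilon$.

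Put $\mu=5\eta\gamma/h$. For each tour in the list, order the sites by the first visit of the walk to their hubs. In this order, divide the weight $\tilde y$ into consecutive *blocks* of weight exactly $h\mu=5\eta\gamma$. The weight of a site may be split, and a last incomplete block is ignored. Each block is a vector $A\le\tilde y$. With one minimum cut computation per block, find a region $S$ that minimizes
$$c^\mu(\delta(S))+c^\varepsilon(\delta(S))-A(S).\tag{2.5}$$
If the minimum is negative, then $c^\mu(\delta(S))<h\mu$, and $S$ is violated because
$$g(S)\le c^\mu(\delta(S))<\tilde y(S)-c^\varepsilon(\delta(S))\le y(S).$$

It remains to show that $S^*$ makes (2.5) negative for some block. Lemma 1.1 gives $c^\varepsilon(\delta(S^*))\le2\gamma$. Hence some tour in the list puts total load at most $\beta\gamma$ on $\delta(S^*)$. Its walk crosses $\delta(S^*)$ at most $\beta$ times, and the sites that $S^*$ separates from their hubs have weight at most $\beta\gamma$.

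Call a site *inner* if its hub is in $S^*$. The inner sites form at most $\beta/2$ intervals of the order. Since $\tilde y(S^*)\ge(\alpha-2)\gamma$, their weight is at least $(\alpha-2-\beta)\gamma\ge10\beta\eta\gamma$, which is the weight of $2\beta$ blocks. Each interval loses the weight of at most two blocks at its ends. So at least $\beta$ blocks consist of inner sites only.

Together these blocks have weight at most $\beta\gamma$ outside $S^*$, so one of them has $A(S^*)\ge h\mu-\gamma$. For this block, Lemma 1.1 bounds the value of (2.5) at $S^*$ by
$$(j-1)\mu+\gamma+2\gamma-(h\mu-\gamma)=4\gamma-(h-j+1)\mu\le-\gamma.\qquad\square$$

**2.5 Putting the parts together.**

**THEOREM 2.1.** *Given an undirected single source instance with positive rational capacities and integers $1\le j\le h$, a deterministic polynomial time algorithm finds an $h$-route cut of capacity*
$$O\Big(\frac h{h-j+1}\log(2\min\{h,k\})\Big)\cdot C_j.$$
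*For $j=h$, its approximation ratio for the minimum $h$-route cut is $O(h\log(2\min\{h,k\}))$.*

*Proof.* Suppose first that we know a number $K$ with $C_j\le K\le2C_j$, and put $Y=8\alpha K$. Given a non-zero $w\ge0$ on $T$, scale it to weights $y$ with $y(T)=Y$.

Among the regions of Lemma 1.2, those of weight at least $Y/(2k)$ have total weight at least $Y/2=4\alpha K$. Their $g_j$-values sum to at most $2K$. So one of them satisfies
$$y(S^*)\ge\max\{Y/(2k),\ 2\alpha g_j(S^*)\}.$$
One of the values $\gamma=2^{-i}Y/\alpha$, $0\le i\le\lceil\log(2k)\rceil$, satisfies $\alpha\gamma\le y(S^*)\le2\alpha\gamma$, and then (2.3) holds. We try all these values. Each has $y(T)/\gamma\le4k\alpha$, so Lemma 2.4 finds a violated region $S$ in polynomial time.

The vector $a=-\mathbf 1_{S\cap T}/g(S)$ satisfies $w\cdot a\le w\cdot b$ for $b=-\mathbf 1_T/Y$. Its encoding length is bounded independently of $w$. Lemma 1.3 gives convex coefficients $\nu_S$ with $\sum_{S\ni t}\nu_S/g(S)\ge1/Y$ for every sink $t$. Then $z_S=Y\nu_S/g(S)$ is feasible for (1.2) and has cost $Y$. Lemma 2.1 turns it into an $h$-route cut of capacity at most $16Y\le256\alpha C_j$.

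To dispense with the knowledge of $K$, try all values $2^i\min_ec(e)$, $i\ge0$, up to $2c(E)$. Abandon a value if the search for a violated region fails, and return the cheapest cut found. □

## 3 Approximate Duality

We now compare (1.2) with the maximum flow. The arguments of this section only need to show existence. Let $y$ be an optimal solution of the dual of (1.2). Lemma 2.1 gives $C\le16y(T)$, so our goal is $y(T)=O(\log(2k))F$.

By linear programming duality for the flow problem, there are lengths $x\ge0$ with $\sum_ec(e)x(e)=F$ such that every elementary flow has total $x$-length at least $h$. Note that $F>0$.

**3.1 Potentials.** For $\pi:V\to\mathbb R$ let
$$\Phi(\pi)=\sum_{uv\in E}\big(|\pi(u)-\pi(v)|-x(uv)\big)_+.$$
An edge is *long* for $\pi$ if its term is positive, and *short* otherwise. If we lower $\pi$ by a small $\theta>0$ on an upper level set $Z$, then $\Phi$ decreases by $\theta$ times the number of long edges in $\delta(Z)$. Each term is a convex function of $\pi(u)-\pi(v)$, so
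$$\Phi(\min\{\pi,\pi'\})+\Phi(\max\{\pi,\pi'\})\le\Phi(\pi)+\Phi(\pi').\tag{3.6}$$

For a sink $t$ and $\lambda\in[0,h]$, let $\kappa_t(\lambda)$ be the least $x$-cost of an $s$–$t$ flow of value $\lambda$ with at most one unit on each edge. This function is continuous, $\kappa_t(0)=0$, and $\kappa_t(h)\ge h$ by flow integrality. Minimum cost flow duality states that
$$\kappa_t(\lambda)=\max\{\lambda\pi(t)-\Phi(\pi):\pi(s)=0\}.\tag{3.7}$$

Put $\lambda_i=h(1-2^{-i})$, and let $\pi_{t,i}$ attain the maximum for $\lambda_i$. Using the same potential for $\lambda_{i-1}$ gives
$$\kappa_t(\lambda_i)-\kappa_t(\lambda_{i-1})\le h2^{-i}\pi_{t,i}(t).$$
Hence $\sum_{i\ge1}2^{-i}\pi_{t,i}(t)\ge1$. The numbers $H_i=\frac13(3/2)^i$ satisfy $\sum_{i\ge1}2^{-i}H_i=1$. We can therefore partition $T$ into classes $T_i$, $i\ge1$, such that $\pi_{t,i}(t)\ge H_i$ for all $t\in T_i$.

Until the end of Section 3.3 we fix a class with $Y=y(T_i)>0$ and set $y$ to zero outside it. This preserves $y(S)\le g(S)$. We write $\lambda$, $H$ and $\pi_t$ without the index $i$. The *balls* of $t\in T_i$ are the regions
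$$S_t(r)=\{v:\pi_t(v)\ge H-r\},\qquad0\le r<H.$$
Each contains $t$. Each has at most $\lambda$ boundary edges that are long for $\pi_t$, since otherwise lowering $\pi_t$ on the ball would improve (3.7).

Balls of different sinks may overlap heavily. The next lemma replaces them by disjoint sets with the same bound on long edges.

**LEMMA 3.1. (ISOLATION)** *Let $w>0$. Suppose we have balls $B_l=S_{t_l}(r_l)$ with $r_l\ge w$, and non-empty sets $A_l\subseteq S_{t_l}(r_l-w)$, such that $A_l\cap B_{l'}=\emptyset$ for $l\ne l'$. Then there are functions $\psi_l:V\to[0,w]$, equal to $w$ on $A_l$ and to $0$ outside $B_l$, such that*

*(a) for $0\le r<w$, the set $\{\psi_l>r\}$ has at most $\lambda$ boundary edges that are long for $\psi_l$, and*

*(b) the sets $\{\psi_l>w/2\}$ are pairwise disjoint.*

*Proof.* Fix $l$ and write $\pi=\pi_{t_l}$. Call $\psi:V\to[0,w']$ *admissible of height $w'$* if it equals $w'$ on $A_l$ and $0$ outside $B_l$. Minimize $\Phi(\psi)-\lambda w'$ over all admissible functions of heights $w'\in[0,w]$, and take a minimizer $\psi$ of greatest height.

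Suppose that its height is $w'<w$. The set $Z=\{v:\pi(v)-\psi(v)>H-r_l\}$ contains $A_l$ and $t_l$, and it is contained in $B_l$. For $u\in Z$ and $v\notin Z$ we have $\pi(u)-\pi(v)>\psi(u)-\psi(v)$. Convexity on each edge of $\delta(Z)$ gives, for small $\theta>0$,
$$\Phi(\pi-\theta\mathbf 1_Z)+\Phi(\psi+\theta\mathbf 1_Z)\le\Phi(\pi)+\Phi(\psi).$$
Optimality in (3.7) gives $\Phi(\pi-\theta\mathbf 1_Z)\ge\Phi(\pi)-\lambda\theta$. Hence $\psi+\theta\mathbf 1_Z$ is a minimizer of height $w'+\theta$, a contradiction.

So there are minimizers of height $w$. Let $\psi_l$ be one with the least sum of values. Lowering it slightly on $\{\psi_l>r\}$ gives an admissible function whose height is smaller by the same amount. This proves (a).

For $l\ne l'$, the functions $\min\{\psi_l,w-\psi_{l'}\}$ and $\min\{\psi_{l'},w-\psi_l\}$ are admissible of height $w$ for $l$ and $l'$, respectively. Apply (3.6) to $\psi_l$ and $w-\psi_{l'}$, and use $\Phi(w-\psi)=\Phi(\psi)$. It follows that the $\Phi$-values of the two new functions sum to at most $\Phi(\psi_l)+\Phi(\psi_{l'})$, so both are minimizers. The choice of $\psi_l$ now forces $\psi_l\le w-\psi_{l'}$, which proves (b). □

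**3.2 Selecting the balls.** Let $L=\lceil\log(2k)\rceil$, $w=H/(5L)$ and $M_a=2^{-a}Y$. For $U\subseteq V$ we use two quantities:

- $\mathrm{cut}_U(t,r)$ is the set of edges of $G-U$ that lie in $\delta(S_t(r))$ and are short for $\pi_t$;
- $\mathrm{vol}_U(t,r)$ is $F/k$ plus the sum of $c(e)x(e)$ over the edges of $G-U$ with an end in $S_t(r)$.

Start with $U=\emptyset$ and $E_0=\emptyset$, and run phases $a=1,\dots,L$. Let $U_a$ be the set $U$ after phase $a$, with $U_a=\emptyset$ for $a\le0$. Phase $a$ continues as long as some $t\in T_i$ and $r\in[w,H)$ satisfy
$$y(S_t(r-w)\setminus U)\ge M_a,\tag{3.8}$$
$$y(S_t(r)\setminus U_{a-1})\le2M_a,\tag{3.9}$$
$$c(\mathrm{cut}_U(t,r))\le\tfrac2w\,\mathrm{vol}_U(t,r).\tag{3.10}$$
For such a pair we select the ball $S_t(r)$, with *core* $S_t(r-w)\setminus U$. We add $\mathrm{cut}_U(t,r)$ to $E_0$, and then we add the ball to $U$.

Let $n_a$ be the number of balls selected in phase $a$, and put $Q=\sum_an_aM_a$.

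**LEMMA 3.2.** *We have $c(E_0)\le4F/w$ and $Q\ge Y/4$. Moreover, $|\delta(U_a)\setminus E_0|\le h\sum_{a'\le a}n_{a'}$ for every $a$.*

*Proof.* Every selected ball covers a new sink, so there are at most $k$ of them. An edge contributes to the volume of at most one. By (3.10), $c(E_0)\le4F/w$.

For an edge of $\delta(U_a)$, consider the first selected ball that contains its end in $U_a$. The edge leaves this ball and was in $G-U$ at that moment. So it either entered $E_0$ or is one of the at most $\lambda<h$ long boundary edges of the ball. This proves the last claim.

Next we show that every $t\in T_i$ with $y(t)\ge M_L$ lies in $U_L$. Suppose that $t$ does not. For $r\in[0,H)$, let $a(r)$ be the least $a\ge1$ with $y(S_t(r)\setminus U_a)\ge M_a$. Then $a(r)\le L$, and $a(r)$ is non-increasing. Consequently $R(r)=\mathrm{vol}_{U_{a(r)}}(t,r)$ is non-decreasing, with values between $F/k$ and $F+F/k$.

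Divide $[0,4Lw]$ into $2L$ intervals of length $2w$. The value $a(r)$ changes across at most $L-1$ of them, and $R$ more than doubles across at most $L$. So on some interval $[r_0,r_0+2w]$ the value $a(r)=a$ is constant and $R(r_0+2w)\le2R(r_0)$.

A short edge $e$ lies in $\delta(S_t(r))$ for a set of radii of measure at most $x(e)$. By averaging, some $r\in[r_0+w,r_0+2w]$ has
$$c(\mathrm{cut}_{U_a}(t,r))\le R(r_0+2w)/w\le2R(r)/w.$$
With $U=U_a$, this pair satisfies (3.8) and (3.10). It satisfies (3.9) by the minimality of $a(r)$, or because $2M_1=Y$ if $a=1$. Phase $a$ could therefore not have ended, a contradiction.

The sinks outside $U_L$ thus have weight at most $kM_L\le Y/2$. By (3.9), $2Q\ge y(U_L)\ge Y/2$. □

**3.3 The weight of one class.**

**LEMMA 3.3.** $\ y(T_i)\le1920\,(i+5)\,LF/H_i$.

*Proof.* The cores of phase $a$ are disjoint, avoid $U_{a-1}$, and have weights between $M_a$ and $2M_a$. By (3.9), a ball of this phase contains at most $M_a$ weight from the other cores of the phase.

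Retain each ball independently with probability $1/2$. From each retained core remove the vertices that lie in another retained ball of the same phase. The expected remaining weight in phase $a$ is at least $n_aM_a/2-n_aM_a/4$. Fix an outcome in which the reduced cores $A_l$ have total weight at least $Q/4$, and discard the empty ones. Apply Lemma 3.1 to each phase separately.

Put $m=i+5$ and choose $r\in[w/2,w)$ uniformly. For a core $A_l$ of phase $a$ define the region
$$P_l=\{\psi_l>r\}\setminus U_{a-m}.$$
It contains $A_l$. Assign each edge of $\delta(P_l)$ the first of the following types that applies:

1. it lies in $E_0$;
2. it lies in $\delta(U_{a-m})$;
3. it leaves $\{\psi_l>r\}$ and is short for $\psi_l$;
4. it leaves $\{\psi_l>r\}$ and is long for $\psi_l$.

The sets $\{\psi_l>w/2\}\setminus U_{a-m}$ of phase $a$ are disjoint and lie in $U_a\setminus U_{a-m}$. Over all phases, a vertex is therefore in at most $m$ of these sets, and an edge touches at most $2m$. For each of those, the edge $e$ has type 3 with probability at most $2x(e)/w$. Hence we can fix $r$ so that the edges of types 1 and 3, summed over all $l$, have capacity at most
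$$2m\,c(E_0)+4mF/w\le12mF/w.\tag{3.11}$$

Call $P_l$ *bad* if it has at least $2^{-i}h$ edges of type 2. Within a phase, an edge has type 2 for at most one region. By Lemma 3.2, phase $a$ has at most $2^i\sum_{a'\le a-m}n_{a'}$ bad regions. The cores of all bad regions thus have weight at most
$$2^{i+1}\sum_{a'}n_{a'}\sum_{a\ge a'+m}M_a\le2^{i+2-m}Q=Q/8.$$

Any other region has fewer than $2^{-i}h+\lambda=h$ edges of types 2 and 4. For such a region, $y(A_l)\le y(P_l)\le g(P_l)$, and $g(P_l)$ is at most the capacity of its edges of types 1 and 3. Summing and using (3.11) gives
$$Y/32\le Q/8\le12mF/w=60mLF/H.\qquad\square$$

**3.4 Summing over the classes.**

**THEOREM 3.1.** *Every undirected single source instance with $k$ sinks and any $h\ge1$ satisfies*
$$F/h\le C\le O(\log(2k))\,F,$$
*and the integrality gap of (1.1) is $O(h\log(2k))$. Both constants are absolute.*

*Proof.* A cut meets every elementary flow, so $F/h\le C$. Lemmas 2.1 and 3.3 give
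$$C\le16\,y(T)\le O(L)\,F\sum_{i\ge1}(i+5)(2/3)^i=O(\log(2k))\,F.$$
In a feasible solution of (1.1), every elementary flow has $x$-length at least $h-(h-1)=1$. The value of (1.1) is therefore at least $F/h$. □

**3.5 Tightness.** Both upper bounds have the right order in $h$ and $k$ simultaneously.

**THEOREM 3.2.** *For all $h\ge3$ and $k=2^D$ with $D\ge1$, there is a single source instance with $C\ge DF/40$ on which (1.1) has integrality gap at least $hD/40$.*

*Proof.* Take a complete binary tree of depth $D$ with root $v_0$, and let its leaves be the sinks. Replace each tree edge by a *light bundle* of $2h$ parallel edges of capacity 1. All other edges are *heavy* and have capacity $hk$. Join $s$ to $v_0$ by $h$ heavy edges.

Put $b=\lfloor h/3\rfloor\ge h/5$. Join every non-root vertex of the tree to its grandparent, or to $v_0$ if it has depth one, by a *heavy bundle*. This bundle has $b$ edges if the depth is even and $h-2b\ge b$ edges if it is odd. A *branch* at $v$ consists of the light bundle from $v$ to one child and the whole subtree of that child.

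*Cuts are expensive.* We show that $C\ge hk/2$. It suffices to consider cuts without heavy edges. Call a light bundle *broken* if the cut contains more than $h$ of its edges.

Let $v_0,\dots,v_D=t$ be the tree path to a sink whose own light bundle is not broken. Take a region $S\ni t$ with fewer than $h$ surviving boundary edges. Then $v_0\notin S$ and $v_{D-1}\in S$. The two chains of heavy bundles $v_0,v_2,v_4,\dots$ and $v_0,v_1,v_3,\dots$ both end in $S$. They contribute at least $h-b$ edges to $\delta(S)$, so no heavy bundle outside the chains crosses $\delta(S)$.

Let $v_i$ be the first vertex of the path in $S$, so $1\le i<D$. Consider the branch at $v_i$ that avoids $t$. Heavy bundles connect its vertices at even distance from $v_i$ to $v_i\in S$, and those at odd distance to $v_{i-1}\notin S$. All light bundles of this branch therefore lie in $\delta(S)$, and they must be broken.

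Thus every sink lies in a rooted subtree, possibly a single leaf, in which at least half of the leaves have broken bundles. The maximal such subtrees are disjoint. So at least $k/2$ bundles are broken, and $C\ge hk/2$.

*Fractional solutions are cheap.* For a sink $t$ with tree path $v_0,\dots,v_D$, put $S_D=\{t\}$. For $1\le i<D$, let $S_i$ consist of $v_i$, the subtree of $v_{i+1}$, and the vertices of the other branch at even distance from $v_i$. Each $\delta(S_i)$ contains at most $h-b$ heavy edges. Its light edges are those of the bundle $v_{i-1}v_i$ and, if $i<D$, of the other branch at $v_i$. These sets of light edges are disjoint for different $i$.

Set $x=1/(bD)$ on light edges and $x=0$ on heavy edges. Set $x_t=1-1/b$ on the $h$ edges at $s$. For every $i$, add $1/(bD)$ to $x_t$ on each heavy edge of $\delta(S_i)$. Every $s$–$t$ path crosses all the sets $\delta(S_i)$, so its length is at least 1. Also
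$$\sum_ex_t(e)\le h(1-1/b)+(h-b)/b=h-1.$$
There are fewer than $4hk$ light edges, so (1.1) has value at most $4hk/(bD)\le20k/D$. This value is at least $F/h$, and both claims follow. □

## 4 Conclusion

For a single source, the minimum $h$-route cut can be approximated within $O(h\log h)$ in polynomial time for every $h\ge2$. For $h\ge3$, the worst ratio of cut to flow has order $\log(2k)$, uniformly in $h$. We do not know whether the approximation ratio can be lowered to the $O(h)$ known for one sink. The extra logarithm enters only through inequality (2.4). Our algorithm uses the ellipsoid method twice, and a combinatorial version would be of interest. Instances with several sources are not covered by these results, since Lemma 1.2 relies on the common source.
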